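\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\bf A Short Proof of Finite Sample Coverage for the Best-Performing Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that several algorithms compete on $n$ datasets, and we record the winner of each. \citet{painsky2025} gave a finite sample rule for selecting a subset that contains the most probable winner with high confidence. Its proof estimates the entire distribution in the infinity norm, and then estimates the unknown moments that appear in the resulting bound. We give a short proof that estimates neither. Conditioning on a pair of counts reduces the problem to tossing a coin, and the pairwise bounds add up to at most one. The resulting threshold is smaller than the original one wherever the original proof applies. It also remains valid when the coefficients of the binomial moments are negative, where we show that the original statement can fail.
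\end{abstract}

\section{Introduction}

The algorithm that wins most often on a benchmark need not be the one most likely to win on the next dataset. It is therefore natural to report every algorithm whose frequency of wins is within some threshold of the leader's. How large should this threshold be? The main result of \citet[Theorem 4]{painsky2025} provides an explicit answer, which is computed from the sample and does not involve the number of competitors.

The original proof has two stages. First, it bounds the largest estimation error by a sum of binomial moments of the unknown distribution. Second, it replaces this sum with its empirical counterpart. Most of the effort goes into the second stage, which requires a polynomial expansion of the moments, a bound on the bias, a Taylor estimate of the bounded differences, and McDiarmid's inequality.

In this work we remove both stages. We compare each competitor directly with the best algorithm, given their total number of wins. The relevant moment is then at most that of a fair coin, tossed an \textit{observed} number of times, so there is no population quantity to estimate. The only inequalities we quote for this proof are Markov's inequality, Chebyshev's association inequality and the exponential tail bound for a fair coin.

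As a separate matter, we also shorten the proof of the infinity norm bound \citep[Theorem 3]{painsky2025}. Our main argument does not use this bound, but it is useful for covering several tied maxima at once.

\section{Related Work}

Multinomial subset selection goes back to \citet{gupta1967}, whose threshold does not depend on the data. The two-stage argument of \citet{painsky2025} refines that of \citet{kontorovich2024}. More recently, \citet{cohen2026} obtained further empirical infinity norm bounds, with unspecified universal constants. \citet{painsky2026} studied pairwise comparisons among dependent binomial variables, using either a union bound over a finite alphabet or Rademacher averages and McDiarmid's inequality. These results concern other thresholds, and we are not aware of an earlier alternative proof for the one studied here.

Our argument borrows several known ideas. Conditioning on the sum of two multinomial counts is the classical sign test, which \citet{bazylik2024} combine with Bonferroni and Holm corrections to infer ranks. \citet{hung2019} further condition on the identity of the leader, and relate the conditional test to a two-sided one. Proposition \ref{coin} below is a moment version of this standard likelihood ratio comparison. Dividing an error budget by a random total, and analyzing it by leaving one term out, is familiar from adaptive and conditional Bonferroni procedures \citep{finner2009,zhao2019,ellis2020}. Finally, Proposition \ref{compare} is a special case of a theorem of \citet{hoeffding1956}. We prove both propositions in full. Our contribution is the self-normalized inequality of Theorem \ref{self}, and the observation that it implies the desired coverage.

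\section{Definitions and Problem Statement}\label{definitions}

Let $p$ be a distribution over a countable alphabet $\mathcal{X}$, and let $X_1,\dots,X_n$ be independent draws from $p$, with $n\geq2$. Write $N_u$ for the count of the symbol $u$, $\hat p_u=N_u/n$ for its frequency, and $\hat p_{[1]}=\max_u\hat p_u$. Fix a most probable symbol $s$. A threshold $D\geq0$ selects the set $\{u\;|\;\hat p_u\geq\hat p_{[1]}-D\}$, which covers $s$ exactly when $\hat p_{[1]}-\hat p_s\leq D$.

Fix an even number $m=2d>0$ and $\delta_1,\delta_2\in(0,1)$. For $Y\sim\Bin(n,\theta)$, define $f$ and the coefficients $c_k$ by
\begin{align}\label{moments}
f(\theta)=\E(Y-n\theta)^m=\sum_{k=1}^{d}c_k\big(\theta(1-\theta)\big)^k .
\end{align}
Further, let
\begin{align*}
L=\max_{\theta\in[0,1]}|f'(\theta)|,\qquad
B=\sum_{k=1}^d\frac{c_k\,k(k-1)}{n\,2^{2k-3}},\qquad
\epsilon_n=(L+B)\sqrt{\frac{2\log(1/\delta_2)}{n}} .
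\end{align*}
Since $f(\theta)=f(1-\theta)$, we also have $L=\max f'$, which is the form used by \citet{painsky2025}. His radius is
\begin{align}\label{radius}
R=\frac1n\sqrt{\frac{n}{n-1}}\left(\frac{1}{\delta_1}\Big(\sum_{u\in\mathcal{X}}f(\hat p_u)+\epsilon_n\Big)\right)^{1/m},
\end{align}
and his Theorem 4, which is our objective, states that
\begin{align}\label{goal}
\P\big(\hat p_{[1]}-\hat p_s\leq 2R\big)\geq1-\delta_1-\delta_2 .
\end{align}

One qualification is needed. The original proof applies Jensen's inequality to each term of (\ref{moments}). Hence, it tacitly assumes that all $c_k\geq0$, which implies $B\geq0$. This assumption can fail, and Section \ref{counter} shows that (\ref{goal}) can fail with it. We prove a result that holds for all $n\geq2$ and all even $m$, and that is stronger than (\ref{goal}) whenever $B\geq0$.

\section{Main Results}

We start with a bound that involves only fair coins. Let $Z_k$ be the number of heads in $k$ fair tosses, minus $k/2$, and let $b(k)=\E Z_k^m$. For every competitor $u\neq s$ define
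\begin{align*}
G_u=\frac{N_u-N_s}{2},\qquad w_u=b\big(\min\{2N_u,n\}\big),\qquad\text{and let}\quad W=\sum_{u\neq s}w_u .
\end{align*}
Unobserved symbols have weight zero, so $W$ is a finite sum. We write $x_+=\max\{x,0\}$ and set $0/0=0$. Notice that $W=0$ forces $(G_u)_+=0$ for every $u\neq s$.

\begin{theorem}\label{self}
For every distribution $p$ and every even $m>0$,
\begin{align}\label{evalue}
\E\bigg(\frac1W\sum_{u\neq s}(G_u)_+^m\bigg)\leq1 .
\end{align}
Consequently, $\hat p_{[1]}-\hat p_s\leq\frac2n\,(W/\delta_1)^{1/m}$ with probability at least $1-\delta_1$.
\end{theorem}

The proof appears in Section \ref{proof1}. Its idea is that if $u$ is ahead of $s$, then the two share at most $\min\{2N_u,n\}$ wins. This allows us to charge the $u^{th}$ term of (\ref{evalue}) to the share $w_u/W$, and these shares sum to at most one.

Next, we compare $W$ with the sum in (\ref{radius}). It turns out that $w_u\leq f(\hat p_u)$ holds deterministically, unless $u$ wins more than half of the sample. At most one symbol can do so, and a competitor of $s$ is unlikely to do so by much. This leads to our main result, which is proved in Section \ref{proof2}.

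\begin{theorem}\label{main}
For every distribution $p$, every $n\geq2$ and every even $m>0$, with probability at least $1-\delta_1-\delta_2$,
\begin{align}\label{ours}
\hat p_{[1]}-\hat p_s\leq\frac2n\left(\frac1{\delta_1}\bigg(\sum_{u\in\mathcal{X}}f(\hat p_u)+L\sqrt{\frac{\log(1/\delta_2)}{n}}\bigg)\right)^{1/m}.
\end{align}
In particular, (\ref{goal}) holds whenever $B\geq0$, and more generally whenever $\sqrt2\,(L+B)\geq L$.
\end{theorem}

The threshold (\ref{ours}) is obtained from $2R$ by deleting the factor $\sqrt{n/(n-1)}$, the term $B$, and the factor $\sqrt2$ in $\epsilon_n$. Thus, Theorem \ref{main} covers every case that the original proof covers. It also shows that (\ref{goal}) holds without any restriction once $B$ is replaced with $B_+$, or is simply dropped.

\section{A Counterexample}\label{counter}

Let us show that some restriction on (\ref{goal}) is unavoidable. Take $n=2$ and $m=6$, and write $v=\theta(1-\theta)$. Summing over the three values of $Y$ gives\footnote{The sixth moment listed in Table 1 of \citet{painsky2025} does not agree with the defining identity (\ref{moments}). We use the identity.}
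$$f(\theta)=2v+40v^2-160v^3 .$$
Hence $f(1/2)=1/2$, $B=-40$, and $L\leq\max_{0\leq v\leq1/4}|2+80v-480v^2|=8$. Choose $\delta_2=\exp(-(40-L)^{-2})$, so that $\epsilon_n=-1$, and choose any $\delta_1<1-\delta_2$.

If $X_1\neq X_2$, then $R=0$ and the selected set is $\{X_1,X_2\}$. If $X_1=X_2$, then $R$ is not a real number. Even if we count the latter event as a success, the coverage probability is at most
$$\P(X_1=X_2)+\P(s\in\{X_1,X_2\})\leq3p_s .$$
This is below $1-\delta_1-\delta_2$ for every $p$ with a sufficiently small maximum. Therefore, (\ref{goal}) is false for this pair $(n,m)$. We make no claim about the uncorrected formula for the other pairs with $\sqrt2\,(L+B)<L$. The threshold (\ref{ours}) is valid for all of them.

\section{The Multiple Maxima Case}

Theorems \ref{self} and \ref{main} allow ties in both $\hat p$ and $p$, and cover each most probable symbol with the stated probability. \citet{painsky2025} also observes that all the most probable symbols are covered \textit{simultaneously}, since each of them satisfies $\hat p_{[1]}-\hat p_s\leq2\|p-\hat p\|_\infty$. This relies on his Theorem 3, which states that $\|p-\hat p\|_\infty\leq R$ with probability at least $1-\delta_1-\delta_2$. The example above refutes this statement too, so we give a version that holds for all signs of the coefficients.

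\begin{theorem}\label{norm}
Let $F(\theta)=\sum_{k=1}^d(c_k)_+(\theta(1-\theta))^k$ and $L_F=\max_{[0,1]}|F'|$. Then, with probability at least $1-\delta_1-\delta_2$,
\begin{align*}
\|p-\hat p\|_\infty\leq\frac1n\sqrt{\frac n{n-1}}\left(\frac1{\delta_1}\bigg(\sum_{u\in\mathcal{X}}F(\hat p_u)+L_F\sqrt{\frac{2\log(1/\delta_2)}{n}}\bigg)\right)^{1/m}.
\end{align*}
\end{theorem}

If all $c_k\geq0$, then $F=f$ and the right hand side is at most $R$. This recovers the original infinity norm bound and the simultaneous coverage. Unlike our main argument, the proof in Section \ref{proof3} keeps the outline of \citet{kontorovich2024} and \citet{painsky2025}. The simplification is that the mean value theorem replaces the Taylor analysis, so that $B$ never appears.

\section{Conclusion}

Selecting the most probable symbol does not require an estimate of the underlying distribution. Given the total count of a competitor and the best symbol, a fair coin is the worst case, and its moments are known. This yields a short proof of finite sample coverage, with no assumption on the moment coefficients. It also clarifies the role of $\delta_2$, which is needed only for the event that a competitor wins an absolute majority of the sample.

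\section{Proofs}

\subsection{Proof of Theorem \ref{self}}\label{proof1}

We first compare a biased coin with a fair one.

\begin{proposition}\label{coin}
Let $Y\sim\Bin(k,\theta)$ with $\theta\leq1/2$, and let $G=Y-k/2$. Then $\E G_+^m\leq b(k)\,\P(G\geq0)$.
\end{proposition}

\begin{proof}
The likelihood ratio $\ell(x)=\P(G=x)/\P(Z_k=x)=(2\theta)^{k/2+x}(2-2\theta)^{k/2-x}$ is nonincreasing on the support of $Z_k$. Therefore,
$$\E G_+^m=\tfrac12\,\E\big(|Z_k|^m\ell(|Z_k|)\big)\leq\tfrac12\,b(k)\,\E\,\ell(|Z_k|)\leq b(k)\,\P(G\geq0).$$
The first and last steps use the symmetry of $Z_k$. The middle step is Chebyshev's association inequality: a nondecreasing and a nonincreasing function of the same random variable have nonpositive covariance.
\end{proof}

Notice that $b$ is nondecreasing, since $Z_{k+1}$ adds an independent centered term to $Z_k$ and $x^m$ is convex. Fix $u\neq s$, and let $\E'$ and $\P'$ denote conditioning on all the counts other than $N_u$ and $N_s$. This fixes $k=N_u+N_s$ and $r=W-w_u$. Conditionally, $N_u\sim\Bin(k,\theta)$ with $\theta=p_u/(p_u+p_s)\leq1/2$, and $G_u=N_u-k/2$. On the event $\{G_u\geq0\}$ we have $k\leq\min\{2N_u,n\}$, and hence $w_u\geq b(k)$. For $k\geq1$ it follows that
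\begin{align*}
\E'\,\frac{(G_u)_+^m}{W}
\overset{(\text{i})}{\leq}\frac{\E'(G_u)_+^m}{b(k)+r}
\overset{(\text{ii})}{\leq}\frac{b(k)}{b(k)+r}\,\P'(G_u\geq0)
\overset{(\text{iii})}{\leq}\E'\,\frac{w_u}{W},
\end{align*}
where
\begin{enumerate}[(i)]
\item holds since $W=w_u+r\geq b(k)+r$ on $\{G_u\geq0\}$.
\item is Proposition \ref{coin}.
\item holds since $w_u\geq b(k)$ on $\{G_u\geq0\}$, and $x/(x+r)$ is nondecreasing in $x>0$.
\end{enumerate}
For $k=0$, both ends of the chain are zero. Taking expectations and summing over $u\neq s$ proves (\ref{evalue}), as $\sum_{u\neq s}w_u/W\leq1$. The second claim follows from Markov's inequality, because $\big(n(\hat p_{[1]}-\hat p_s)/2\big)^m\leq\sum_{u\neq s}(G_u)_+^m$. \qed

\subsection{Proof of Theorem \ref{main}}\label{proof2}

\begin{proposition}[\citealp{hoeffding1956}]\label{compare}
For every integer $0\leq j\leq n/2$ we have $b(2j)\leq f(j/n)$.
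\end{proposition}

\begin{proof}
Let $S$ count the successes in $n$ independent trials, of which $2j$ have success probability $1/2$ and the rest have success probability $0$. Then $\E(S-j)^m=b(2j)$, and the average success probability is $\mu=j/n$. As long as the probabilities are not all equal, pick two with $\alpha<\mu<\beta$, and replace them with $\mu$ and $\alpha+\beta-\mu$. The probabilities of $0,1,2$ successes in these two trials change by $\eta,-2\eta,\eta$, where $\eta=(\mu-\alpha)(\beta-\mu)>0$. By convexity, $\E(S-j)^m$ does not decrease. After at most $n$ steps, $S\sim\Bin(n,j/n)$.
\end{proof}

Thus, $w_u\leq f(\hat p_u)$ whenever $\hat p_u\leq1/2$. At most one symbol has $\hat p_u>1/2$, and its weight is $b(n)=f(1/2)\leq f(\hat p_u)+L(\hat p_u-1/2)$. Setting $\tau=\sqrt{\log(1/\delta_2)/n}$, we obtain
\begin{align}\label{Wbound}
W\leq\sum_{u\in\mathcal{X}}f(\hat p_u)+L\tau,\qquad\text{unless $\hat p_u>\tfrac12+\tau$ for some $u\neq s$.}
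\end{align}

It remains to bound the probability of the exception. Write $q_u=1-p_u$. For $u\neq s$ we have $p_u\leq\min\{p_s,q_s\}\leq1/2$, and so $2p_u\leq4p_uq_u\leq4p_sq_s\leq1$. Hence, for every integer $n/2<j\leq n$,
$$\frac{\P(N_u=j)}{\P(Z_n=j-n/2)}=(2p_u)^{2j-n}(4p_uq_u)^{n-j}\leq2p_u\cdot4p_sq_s ,$$
since the product has $j\geq2$ factors, at least one of which is $2p_u$. Summing over $j>n/2+n\tau$ and over $u\neq s$ gives
\begin{align*}
\sum_{u\neq s}\P\big(\hat p_u>\tfrac12+\tau\big)\leq8p_sq_s^2\,\P(Z_n>n\tau)
\overset{(\text{i})}{\leq}\sqrt2\,\min\big\{\tfrac12,e^{-2n\tau^2}\big\}
\overset{(\text{ii})}{\leq}e^{-n\tau^2}=\delta_2,
\end{align*}
where
\begin{enumerate}[(i)]
\item uses $8p_sq_s^2\leq32/27<\sqrt2$, the symmetry of $Z_n$, and the fair coin bound $\P(Z_n\geq n\tau)\leq e^{-2n\tau^2}$ \citep{hoeffding1963}.
\item uses $\min\{x,y\}\leq\sqrt{xy}$.
\end{enumerate}
Now (\ref{ours}) follows from (\ref{Wbound}), Theorem \ref{self} and the union bound. Finally, if $\sqrt2\,(L+B)\geq L$, then $\epsilon_n\geq L\tau$ and the threshold in (\ref{ours}) is at most $2R$. \qed

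\subsection{Proof of Theorem \ref{norm}}\label{proof3}

Let $\kappa=n/(n-1)$ and $\Psi=\sum_uF(\hat p_u)$. Since $p_u(1-p_u)=\kappa\,\E\big(\hat p_u(1-\hat p_u)\big)$, Jensen's inequality for each term of $F$ gives $f(p_u)\leq F(p_u)\leq\kappa^d\,\E F(\hat p_u)$. Therefore,
$$n^m\,\E\|p-\hat p\|_\infty^m\leq\sum_{u\in\mathcal{X}}f(p_u)\leq\kappa^d\,\E\Psi .$$
By Markov's inequality, $n^m\|p-\hat p\|_\infty^m\leq\kappa^d\,\E\Psi/\delta_1$ with probability at least $1-\delta_1$.

Next, the inequality of \citet{mcdiarmid1989} states that if changing any one of $n$ independent observations changes $\Psi$ by at most $c$, then $\P(\E\Psi-\Psi\geq t)\leq\exp(-2t^2/(nc^2))$ for $t>0$. Here, such a change moves at most two frequencies, each by $1/n$, so we may take $c=2L_F/n$. Thus $\E\Psi\leq\Psi+L_F\sqrt{2\log(1/\delta_2)/n}$ with probability at least $1-\delta_2$. The union bound completes the proof. \qed

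\end{document}
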